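# The worst-case complexity of a class of nonlinear conjugate gradient methods with parameters of either sign

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study conjugate gradient methods whose parameter may have either sign and is bounded in absolute value by a constant times the Liu–Storey (LS) parameter. On smooth strongly convex functions with condition number $\kappa$, every such method with sufficient descent and strong Wolfe or exact steps reaches relative accuracy $\varepsilon$ in $O(\kappa\log(1/\varepsilon))$ iterations. For large $\kappa$ we prove two matching lower bounds. The first holds under the exact line search for every deterministic choice of the parameter, when the dimension may grow with the number of iterations. The second uses a single function of three variables and holds for every choice of the parameter, even a random one, under suitably chosen strong Wolfe steps with sufficient decrease constant below $1/2$. Thus the whole class has the worst-case order of steepest descent, and negative parameters do not change this order.

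*Keywords:* Unconstrained optimization; Conjugate gradient method; Strong Wolfe line search; Convergence rate; Lower complexity bound

## 1. Introduction

Liu [1] introduced a class of conjugate gradient methods in which the LS formula [2] restricts only the size of the parameter. This leaves much freedom, including the choice of sign. The aim of this paper is to decide whether any use of that freedom changes the order of convergence on convex problems.

We minimize a smooth function $f$ on $R^n$, with gradient $g$, by the iteration

$$x_{k+1}=x_k+\alpha_kd_k, \tag{1.1}$$

$$d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge2), \tag{1.2}$$

where $g_k=g(x_k)$ and $\alpha_k>0$. Write $f_k=f(x_k)$ and $y_k=g_{k+1}-g_k$. The LS, Polak–Ribière–Polyak (PRP) [3,4] and Hestenes–Stiefel (HS) [5] parameters are

$$\beta_k^{LS}=-\frac{g_k^Ty_{k-1}}{g_{k-1}^Td_{k-1}},\qquad \beta_k^{PRP}=\frac{g_k^Ty_{k-1}}{\|g_{k-1}\|^2},\qquad \beta_k^{HS}=\frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}}.$$

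The line search is *exact* if $\alpha_k$ minimizes $f$ along $d_k$. The strong Wolfe conditions, with $0<\delta<\sigma<1$, are

$$f_{k+1}\le f_k+\delta\alpha_kg_k^Td_k, \tag{1.3}$$

$$|g_{k+1}^Td_k|\le-\sigma g_k^Td_k. \tag{1.4}$$

Gilbert and Nocedal [6] treated the two-sided class $|\beta_k|\le\|g_k\|^2/\|g_{k-1}\|^2$. Its analogue in [1] is

$$|\beta_k|\le t_k|\beta_k^{LS}|,\qquad t_k=\frac{u\|g_k\|^2}{\sigma(\|g_k\|^2+|g_k^Tg_{k-1}|)},\qquad 0<u<\frac12. \tag{1.5}$$

We work with the wider condition

$$|\beta_k|\le C|\beta_k^{LS}|, \tag{1.6}$$

where $C>0$ is any constant. It covers (1.5), the LS method and, under (1.4), the HS method, together with their truncations at zero and arbitrary restarts. Under the exact line search it also covers the PRP method, the hybrid method of [6], and the Hager–Zhang and CG-DESCENT methods [7].

Methods satisfying (1.6) can fail on nonconvex functions; see Powell [8] and Diao [9]. On strongly convex functions with condition number $\kappa$, steepest descent needs order $\kappa\log(1/\varepsilon)$ iterations, whereas linear conjugate gradients need only order $\sqrt\kappa\log(1/\varepsilon)$ on quadratics. The best upper bound we know for the PRP method with exact line search is $O(\kappa^2\log(1/\varepsilon))$, due to Das Gupta, Freund, Sun and Taylor [10].

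Slow examples for individual formulas go back to Nemirovsky and Yudin [11]; see also [10]. Kuruzov, Dorofeev and Gasnikov [12] give trajectories on which certain exact subspace methods reduce to steepest descent. For the heavy-ball method, lower bounds are known for constant parameters [13] and for predetermined schedules [14]. These results do not cover parameters of arbitrary sign chosen in response to the run.

In Section 2 we prove the bound $O(\kappa\log(1/\varepsilon))$ for the class (1.6) under sufficient descent. We then show that, in large dimension, no deterministic rule in the class improves this order under the exact line search. In Section 3 we give a specific function of three variables on which suitable strong Wolfe steps slow down every member of the class. In particular, for $\delta<1/2$, every method satisfying (1.5) has worst-case complexity $\Theta(\kappa\log(1/\varepsilon))$.

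## 2. The main results

A run stops if a gradient vanishes, so we suppose that the gradients below are nonzero.

**Assumption (H).**

(i) The function $f$ is convex and differentiable on $R^n$, and $\|g(x)-g(x')\|\le L\|x-x'\|$ for all $x,x'$.

(ii) The level set $\Omega=\{x: f(x)\le f_1\}$ is bounded.

Fix a minimizer $x^*$, and put $f^*=f(x^*)$ and $R=\max_{x\in\Omega}\|x-x^*\|$. If $f$ satisfies (i) and is strongly convex with modulus $m>0$, we write $f\in\mathcal F_{m,L}$ and $\kappa=L/m$. The sufficient descent condition is

$$g_k^Td_k\le-c\|g_k\|^2,\qquad 0<c\le1. \tag{2.1}$$

Under the exact line search it holds with $c=1$. For the class (1.5) it is supplied by the following lemma, which is the only result of [1] that we use.

**Lemma 2.1** ([1, Lemma 2.1]). *If $\beta_k$ satisfies (1.5) and $\alpha_k$ satisfies (1.3) and (1.4), then (2.1) holds with $c=1-u$.*

We do not bound the angle between $d_k$ and $-g_k$ at each iteration. Instead, we estimate the product of the decreases $\Delta_k=f_k-f_{k+1}$. Define

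$$A=C+\frac1{1-\sigma},\qquad \theta=\frac{c^2}{(1+\sigma/\delta)A^2}.$$

For the exact line search we take $\sigma=0$ and $c=1$, so that $\theta=(1+C)^{-2}$.

**Lemma 2.2.** *Suppose Assumption (H) holds. Let (1.6) and (2.1) hold, and let the line search be exact or satisfy (1.3) and (1.4). Then*

$$\prod_{k=1}^N\frac{\Delta_k}{\|g_k\|^2}\ge\Big(\frac{\theta}{2L}\Big)^N. \tag{2.2}$$

**Proof.** Put $p_k=-g_k^Td_k/\|d_k\|$. Condition (1.4) gives $y_k^Td_k\ge-(1-\sigma)g_k^Td_k$, so $\|y_k\|\ge(1-\sigma)p_k$. By (2.1), (1.2) and (1.6),

$$\frac{c\|g_{k+1}\|^2}{p_{k+1}}\le\|d_{k+1}\|\le\|g_{k+1}\|\Big(1+\frac{C\|y_k\|}{p_k}\Big)\le\frac{A\|g_{k+1}\|\,\|y_k\|}{p_k}.$$

Thus $\|y_k\|\ge(c/A)\|g_{k+1}\|\,p_k/p_{k+1}$. Multiplying these inequalities, and using $p_1=\|g_1\|$ and $p_{N+1}\le\|g_{N+1}\|$, we obtain

$$\prod_{k=1}^N\|y_k\|\ge\Big(\frac cA\Big)^N\prod_{k=1}^N\|g_k\|.$$

The standard inequality for smooth convex functions, followed by the line search conditions, gives

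$$\frac{\|y_k\|^2}{2L}\le\Delta_k+\alpha_kg_{k+1}^Td_k\le\Big(1+\frac\sigma\delta\Big)\Delta_k.$$

The last two displays imply (2.2). $\square$

**Theorem 2.1.** *Under the hypotheses of Lemma 2.2,*

$$f_{N+1}-f^*\le\frac{2LR^2}{\theta N}.$$

*If moreover $f\in\mathcal F_{m,L}$, then*

$$f_{N+1}-f^*\le\Big(1-\frac\theta\kappa\Big)^N(f_1-f^*).$$

**Proof.** Put $\varepsilon_k=f_k-f^*$. Convexity gives $\|g_k\|\ge\varepsilon_k/R$. By (2.2) and the arithmetic–geometric mean inequality,

$$\frac1{\varepsilon_{N+1}}\ge\sum_{k=1}^N\frac{\Delta_k}{\varepsilon_k\varepsilon_{k+1}}\ge\sum_{k=1}^N\frac{\Delta_k}{R^2\|g_k\|^2}\ge\frac{\theta N}{2LR^2}.$$

In the strongly convex case, $\|g_k\|^2\ge2m\varepsilon_k$. Hence the numbers $\Delta_k/\varepsilon_k$ have geometric mean at least $\theta/\kappa$, and so does their arithmetic mean. Therefore

$$\frac{\varepsilon_{N+1}}{\varepsilon_1}=\prod_{k=1}^N\Big(1-\frac{\Delta_k}{\varepsilon_k}\Big)\le\Big(1-\frac1N\sum_{k=1}^N\frac{\Delta_k}{\varepsilon_k}\Big)^N\le\Big(1-\frac\theta\kappa\Big)^N.\qquad\square$$

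We turn to the lower bound. A *deterministic rule* assigns to every history $(x_j,f_j,g_j)_{j\le k}$ a number $\beta_k$ satisfying (1.6). The rule need not be continuous or scale invariant, and it may depend on $m$, $L$, the dimension and the number $N$ of iterations.

As in the resisting oracle method of [11], we first choose the data in response to the rule. The function is obtained afterwards from the following result of Taylor, Hendrickx and Glineur.

**Lemma 2.3** ([15, Theorem 4]). *Let $0<m<L$, and let finitely many triples $(z_i,\xi_i,h_i)$ be given. There is $h\in\mathcal F_{m,L}$ with $h(z_i)=h_i$ and $\nabla h(z_i)=\xi_i$ for all $i$ if and only if, for all $i,j$,*

$$D_{ij}:=h_i-h_j-\xi_j^T(z_i-z_j)\ge\frac m2\|z_i-z_j\|^2+\frac{\|\xi_i-\xi_j-m(z_i-z_j)\|^2}{2(L-m)}. \tag{2.3}$$

The gradients will be alternately small and large. If the rule answers a large gradient with a large $|\beta|$, we make the next LS parameter vanish. If it answers with a small $|\beta|$, we make the next LS parameter very small. Either way, almost nothing of the old direction survives two iterations, whatever the signs.

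Let $b$ be large and $0<\lambda\le b^{-2}$. For the rest of this section, $O(\cdot)$ refers to $b\to\infty$, with constants depending only on $C$. We seek a function of the form

$$f(v,z)=\frac\lambda2v^2+h(z),\qquad v\in R,\quad z\in R^{N+2}.$$

Write $x_k=(v_k,z_k)$, $g_k=(\gamma_k,\xi_k)$ and $d_k=-(a_k,w_k)$, where $\gamma_k=\lambda v_k$. Then (1.1) and (1.2) become

$$\gamma_{k+1}=\gamma_k-\lambda\alpha_ka_k,\quad z_{k+1}=z_k-\alpha_kw_k,\quad a_k=\gamma_k+\beta_ka_{k-1},\quad w_k=\xi_k+\beta_kw_{k-1}.$$

Let $e_1,e_2,\dots$ be the coordinate vectors of $R^{N+2}$, and let $E_k=\operatorname{span}\{e_1,\dots,e_k\}$. Start from $\gamma_1=1$, $z_1=0$ and $\xi_1=\sqrt{b^2-1}\,e_1$. For odd $k$, define the scales and the values of $h$ by

$$r_k=r_{k+1}=\gamma_k,\qquad h_k=\tfrac14r_k^2,\qquad h_{k+1}=\tfrac34r_k^2. \tag{2.4}$$

The value shown to the rule is $f_j=\lambda v_j^2/2+h_j$.

At every odd $k$ we shall have $\gamma_k>0$, $g_j^Td_{j-1}=0$ for $2\le j\le k$, and $z_j,\xi_j,w_j\in E_k$ for $j\le k$. We shall also have

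$$\|g_k\|=b\gamma_k,\qquad\|d_k+g_k\|\le\frac{\gamma_k}b,\qquad|w_k^T(z_j-z_k)|\le b\gamma_k^2\quad(j\le k). \tag{2.5}$$

These properties hold for $k=1$. Suppose that they hold for an odd $k$. All the relations used below, including (1.6), are homogeneous, so we describe the next two steps in units in which $\gamma_k=1$. By (2.5),

$$a_k=1+O(b^{-1}),\qquad\|w_k\|^2=b^2+O(1),\qquad\xi_k^Tw_k=b^2+O(1). \tag{2.6}$$

*Step 1.* Take $\alpha_k=1$ and

$$\xi_{k+1}=-\rho w_k+Be_{k+1},\qquad\rho=\frac{\gamma_{k+1}a_k}{\|w_k\|^2}=b^{-2}\big(1+O(b^{-1})\big).$$

Here $B>0$ is determined by $\|g_{k+1}\|=b^5$, so $B=b^5+O(1)$. The choice of $\rho$ gives $g_{k+1}^Td_k=0$. The rule now returns a number $\beta=\beta_{k+1}$, and by (1.6),

$$|\beta|\le C\,\frac{b^{10}+b^6}{b^2}=O(b^8).$$

*Step 2.* There are two cases.

- Case I: $|\beta|\le b^3$. Put $\alpha_{k+1}=b^{-6}$ and $\tau=0$.
- Case II: $|\beta|>b^3$. Put $\alpha_{k+1}=b^{-10}$, which determines $\gamma_{k+2}$, and then put $\tau=b^2\gamma_{k+2}^2/\beta$.

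In both cases $\alpha_{k+1}(1+|\beta|)=O(b^{-2})$. Since $w_{k+1}=(\beta-\rho)w_k+Be_{k+1}$, it follows that

$$\alpha_{k+1}a_{k+1}=O(b^{-2}),\qquad\alpha_{k+1}w_{k+1}=O(b^{-2})\,w_k+O(b^{-1})\,e_{k+1}, \tag{2.7}$$

where the $O$-terms are scalars. Consequently

$$\gamma_{k+2}=1-\lambda\big(1+O(b^{-1})\big),\qquad\tau=O(b^{-1}). \tag{2.8}$$

Take $\xi_{k+2}=-\rho'w_k+\nu e_{k+1}+B'e_{k+2}$. We determine $\rho'$, $\nu$ and $B'>0$, in this order, from

$$g_{k+2}^Td_k=\tau,\qquad g_{k+2}^Tg_{k+1}=\beta\tau,\qquad\|g_{k+2}\|=b\gamma_{k+2}. \tag{2.9}$$

**Lemma 2.4.** *For large $b$, Step 2 is well defined, and the properties assumed at $k$ hold at $k+2$. Moreover, $\beta_{k+2}=O(b^{-8})$ in Case I and $\beta_{k+2}=0$ in Case II. The orthogonal projection of $w_{k+2}$ onto $E_k$ is $O(b^{-2})\,w_k$.*

**Proof.** The first two equations in (2.9) give

$$\rho'=\frac{\gamma_{k+2}a_k+\tau}{\|w_k\|^2}=b^{-2}\big(1+O(b^{-1})\big),$$

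$$\nu=\frac{\beta\tau-\gamma_{k+1}\gamma_{k+2}-\rho\rho'\|w_k\|^2}{B}=O(b^{-3}).$$

The components of $g_{k+2}$ fixed so far have norm $O(1)$, so the third equation has a solution $B'>0$. Also $g_{k+2}^Td_{k+1}=-\beta\tau+\beta\tau=0$.

In Case II, $g_{k+2}^Ty_{k+1}=b^2\gamma_{k+2}^2-\beta\tau=0$, so (1.6) forces $\beta_{k+2}=0$. In Case I, $\beta_{k+2}^{LS}=b^2\gamma_{k+2}^2/b^{10}$, so $\beta_{k+2}=O(b^{-8})$, while $\|d_{k+1}\|=O(b^5)$. In both cases $\|d_{k+2}+g_{k+2}\|=O(b^{-3})$, which gives the second condition in (2.5).

The projection of $w_{k+2}$ onto $E_k$ is

$$\big(-\rho'+\beta_{k+2}(\beta-\rho)\big)w_k=O(b^{-2})\,w_k.$$

For $j\le k$, the vector $z_j-z_{k+1}=z_j-z_k+w_k$ lies in $E_k$, and (2.5) and (2.6) give

$$w_k^T(z_j-z_{k+1})=b^2+O(b). \tag{2.10}$$

Hence $w_{k+2}^T(z_j-z_{k+1})=O(1)$. By (2.7) we have $\|z_{k+1}-z_{k+2}\|=O(b^{-1})$, and $\|w_{k+2}\|=O(b)$. Thus $w_{k+2}^T(z_j-z_{k+2})=O(1)$ for all $j\le k+2$, which gives the last condition in (2.5). The remaining properties hold by construction. $\square$

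Repeating the two steps $\lceil N/2\rceil$ times defines all the data.

**Lemma 2.5.** *For large $b$, the data satisfy (2.3) with $L=b^{11}$ and $m=\lambda b^{-3}$.*

**Proof.** Put $T_{ij}=\xi_j^T(z_j-z_i)$, so that $D_{ij}=h_i-h_j+T_{ij}$. We claim that

$$T_{ij}\ge\big(1-O(b^{-1})\big)r_j^2 \tag{2.11}$$

for all $i\ne j$, except when $j$ is odd and $i=j-1$. Below, $k$ is odd and we again use units with $\gamma_k=1$.

First let $i<j$. For $i\le k$, (2.10) gives

$$T_{i,k+1}=\rho\,(b^2+O(b))=1+O(b^{-1}).$$

From $g_{k+2}^Td_{k+1}=0$ and (2.7), we get

$$T_{k+1,k+2}=\alpha_{k+1}a_{k+1}\gamma_{k+2}=O(b^{-2}). \tag{2.12}$$

For $i\le k$ it follows that

$$T_{i,k+2}=T_{k+1,k+2}+\rho'(b^2+O(b))=1+O(b^{-1}).$$

Next let $i>j$. If $\zeta\in E_k$ and $l\ge k$ is odd, then (2.7) and Lemma 2.4 give

$$\alpha_{l+1}\zeta^Tw_{l+1}=O(b^{-2})\,\zeta^Tw_l,\qquad\zeta^Tw_{l+2}=O(b^{-2})\,\zeta^Tw_l.$$

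Summing a geometric series, we find

$$\zeta^T(z_k-z_i)=\big(1+O(b^{-2})\big)\zeta^Tw_k\qquad(i>k). \tag{2.13}$$

With $\zeta=\xi_k$, this and (2.6) give $T_{ik}=b^2+O(1)$.

It remains to treat $j=k+1$. Since $g_{k+1}^Td_{k+1}=-b^{10}$, we have $\xi_{k+1}^Tw_{k+1}=b^{10}-\gamma_{k+1}a_{k+1}$, and so

$$T_{k+2,k+1}=\alpha_{k+1}b^{10}+O(b^{-2}).$$

For $i>k+2$, formula (2.13) at the index $k+2$ shows that

$$T_{i,k+1}=T_{k+2,k+1}+\big(1+O(b^{-2})\big)\xi_{k+1}^Tw_{k+2},$$

where

$$\xi_{k+1}^Tw_{k+2}=\beta\tau-\gamma_{k+1}\gamma_{k+2}+\beta_{k+2}\,\xi_{k+1}^Tw_{k+1}.$$

In Case I this quantity is $O(b^2)$, while $\alpha_{k+1}b^{10}=b^4$. In Case II it equals $b^2\gamma_{k+2}^2-\gamma_{k+1}\gamma_{k+2}>0$, while $\alpha_{k+1}b^{10}=1$. This proves (2.11).

By (2.4) and (2.11),

$$D_{ij}\ge\tfrac14r_i^2+\big(\tfrac14-O(b^{-1})\big)r_j^2.$$

For an exceptional pair, (2.4), (2.8) and (2.12) give $D_{k+1,k+2}=(\frac12+O(b^{-2}))r_k^2$. Hence, for all $i\ne j$,

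$$D_{ij}\ge r^2/5,\qquad\text{where } r=\max\{r_i,r_j\}.$$

Now consider the right side of (2.3). By (2.5) and (2.7), for odd $k\ge j$, both $\|z_j-z_{k+1}\|^2$ and $\|z_j-z_{k+2}\|^2$ exceed $\|z_j-z_k\|^2$ by at most $O(b^2)r_k^2$. Also $\|z_{k+1}-z_{k+2}\|^2=O(b^{-2})r_k^2$. By (2.8), $r_{k+2}\le(1-\lambda/2)r_k$. Summation gives

$$\|z_i-z_j\|^2=O(b^2)\,r^2/\lambda.$$

Since $\|\xi_i-\xi_j\|\le2b^5r$, the right side of (2.3) is $O(b^{-1})r^2$. This is less than $r^2/5$ for large $b$. $\square$

**Theorem 2.2.** *For every $C>0$ there are positive constants $K$, $\kappa_0$ and $\delta_0$ with the following property. For every deterministic rule satisfying (1.6), every $\kappa\ge\kappa_0$ and every $N\ge1$, there are a function $f\in\mathcal F_{m,L}$ on $R^{N+3}$ with $L/m=\kappa$ and a point $x_1\ne x^*$ such that the method with exact line search satisfies*

$$f_{k+1}-f^*\ge\Big(1-\frac K\kappa\Big)(f_k-f^*),\qquad k=1,\dots,N.$$

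*These steps also satisfy (1.3) and (1.4) for all $\delta\le\delta_0$ and all $\sigma$.*

**Proof.** Fix a large $b$, depending only on $C$. Put $\kappa_0=b^{16}$ and $\lambda=b^{14}/\kappa$. Then $\lambda\le b^{-2}$, and the constants of Lemma 2.5 satisfy $L/m=\kappa$.

Lemma 2.3 provides $h\in\mathcal F_{m,L}$ with the constructed data. Since $m\le\lambda\le L$, the function $f=\lambda v^2/2+h(z)$ belongs to $\mathcal F_{m,L}$. Since $g_{k+1}^Td_k=0$, the point $x_{k+1}$ is the unique minimizer of $f$ on the $k$th search line. By induction, the rule applied to $f$ sees the constructed histories and generates the constructed points.

For both parities of $k$, (2.4) and (2.6)–(2.8) give

$$\Delta_k=\alpha_ka_k\frac{\gamma_k+\gamma_{k+1}}2+h_k-h_{k+1}=\Big(\frac12+O(b^{-1})\Big)r_k^2.$$

On the other hand,

$$f_k-f^*\ge f(v_k,z_k)-f(0,z_k)=\frac{\gamma_k^2}{2\lambda}=\big(1+O(b^{-2})\big)\frac{r_k^2}{2\lambda}.$$

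So $\Delta_k\le2\lambda(f_k-f^*)$, and we may take $K=2b^{14}$. Finally, $-\alpha_kg_k^Td_k=\alpha_k\|g_k\|^2\le b^4r_k^2$, so (1.3) holds for $\delta\le\delta_0=b^{-4}/3$. Condition (1.4) holds because the steps are exact. $\square$

## 3. A specific problem in three variables

The function in Theorem 2.2 depends on the rule, and its dimension grows with $N$. Both features disappear if we use the tolerance allowed by (1.4). We can then force a restart at every second iteration.

Let $0<\delta<\sigma<1$ with $\delta<1/2$, and put

$$s=\sigma^{-1/2},\qquad M=(1+C)(1+2s^2)+1,\qquad Y=\frac{3M}{1-2\delta}.$$

For small $m>0$, let $\eta=4(1+s^2)m$ and

$$\phi(v,p)=\min_{\eta\le t\le1/2}\ \frac12\Big(\frac{v^2}{1-t}+\frac{p^2}t\Big).$$

For $x=(v,z,w)\in R^3$, write $q=z-sw$ and define

$$f(x)=m\,\phi(v,2q)+\frac m2\|x\|^2+\frac12w^2. \tag{3.1}$$

This function is homogeneous of degree two, is invariant under $(v,z,w)\mapsto(v,-z,-w)$, and has minimum value $0$.

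**Lemma 3.1.** *For small $m$, the function (3.1) belongs to $\mathcal F_{m,3}$. Let $v=1/(2m)+\bar v$, and let $(\bar v,z,w)$ range over a fixed bounded set on which $\pm q\ge2+s^2$. Then, uniformly as $m\to0$,*

$$f(x)=\frac1{4m}+\bar v+|q|+\frac{w^2}2+O(m),\qquad g(x)=(1,\ \pm1,\ w\mp s)+O(m). \tag{3.2}$$

**Proof.** The expression minimized in $\phi$ is jointly convex in $(v,p,t)$, so $\phi$ is convex. The function $(v^2+p^2)/(2\eta)-\phi$ is a maximum of convex quadratics, so it is convex too. Hence $\phi$ has a $(1/\eta)$-Lipschitz gradient. It follows that $f$ is $m$-strongly convex and that its gradient has Lipschitz constant at most

$$\frac{4(1+s^2)m}{\eta}+m+1\le3.$$

If $t=|p|/(|v|+|p|)$ lies in $[\eta,1/2]$, it is the minimizer in the definition of $\phi$, and $\phi=(|v|+|p|)^2/2$. For the points in the statement, with $p=2q$, we have $t=4m|q|(1+O(m))$. This lies in $[\eta,1/2]$ for small $m$. Thus

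$$f=mv^2+2mv|q|+\frac{w^2}2+\frac m2(4q^2+z^2+w^2)$$

near these points, and (3.2) follows. $\square$

**Theorem 3.1.** *Let $C>0$ and $0<\delta<\sigma<1$ with $\delta<1/2$. There is $\kappa_1=\kappa_1(C,\delta,\sigma)$ such that the following holds for $\kappa\ge\kappa_1$. Take the function (3.1) with $m=3/\kappa$, and let $x_1=(1/(2m),\,Y+s^2,\,s)$. However the numbers $\beta_k$ are chosen subject to (1.6), one can choose each $\alpha_k$, once $d_k$ is known, so that (1.3) and (1.4) hold and*

$$f_{k+1}-f^*\ge\Big(1-\frac{45Y}\kappa\Big)(f_k-f^*)\qquad\text{for all }k\ge1. \tag{3.3}$$

**Proof.** Call $k$ a *restart index* if $d_k=-g_k$ and if, after a positive scaling and possibly the reflection $(z,w)\mapsto(-z,-w)$,

$$v_k=\frac1{2m},\qquad|q_k-Y|\le M,\qquad|w_k-s|\le\sqrt m. \tag{3.4}$$

These two operations preserve (1.1)–(1.4), (1.6) and (3.3). The index $1$ is a restart index. Suppose that $k$ is one, and normalize it as in (3.4). We construct two steps after which $k+2$ is a restart index. All error terms refer to $m\to0$ and are uniform over (3.4) and over the admissible $\beta_{k+1}$.

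By (3.2), $g_k=(1,1,0)+o(1)$. Take $\alpha_k=q_k+Y$. Then $q_{k+1}=-Y+o(1)$ and $w_{k+1}=s+o(1)$, so $g_{k+1}=(1,-1,2s)+o(1)$. Therefore

$$g_k^Td_k=-2+o(1),\qquad g_{k+1}^Td_k=o(1),\qquad\Delta_k=2q_k+o(1).$$

Thus (1.4) holds for small $m$. So does (1.3), because

$$\frac{q_k}{q_k+Y}\ge\frac{Y-M}{2Y-M}>\delta.$$

Now $\beta_{k+1}^{LS}=1+2s^2+o(1)$. For any admissible $\beta=\beta_{k+1}$, we obtain

$$d_{k+1}=(-1-\beta,\ 1-\beta,\ -2s)+o(1),\qquad|1-\beta+2s^2|\le M-1+o(1).$$

On the segment $x(\alpha)=x_{k+1}+\alpha d_{k+1}$, $0\le\alpha\le2$, we have

$$q(\alpha)=-Y+\alpha(1-\beta+2s^2)+o(1)\le-M,\qquad w(\alpha)=s-2s\alpha+o(1).$$

So (3.2) holds along this segment with the lower signs, and

$$\psi(\alpha):=g(x(\alpha))^T\big(g(x(\alpha))-g_{k+1}\big)=\big(w(\alpha)+s\big)\big(w(\alpha)-w(0)\big)+O(m). \tag{3.5}$$

In particular, $\psi(\alpha)=-4s^2\alpha(1-\alpha)+o(1)$. Hence $\psi$ has a zero in $[1/2,3/2]$, which we take as $\alpha_{k+1}$. On this interval the factor $w(\alpha)-w(0)$ is bounded away from zero. So (3.5) gives $w_{k+2}=-s+O(m)$ and $\alpha_{k+1}=1+o(1)$.

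It follows that $g_{k+2}=(1,-1,0)+o(1)$ and

$$g_{k+1}^Td_{k+1}=-2-4s^2+o(1),\qquad g_{k+2}^Td_{k+1}=-2+o(1),\qquad\Delta_{k+1}=2+2s^2+o(1).$$

The leading terms do not depend on $\beta$. Since

$$\frac1{1+2s^2}<\sigma,\qquad\frac{1+s^2}{1+2s^2}>\frac12>\delta,$$

both strong Wolfe conditions hold for small $m$.

The equation $\psi(\alpha_{k+1})=0$ says that $\beta_{k+2}^{LS}=0$. By (1.6), $d_{k+2}=-g_{k+2}$. Moreover,

$$2mv_{k+2}=1+O(m),\qquad|q_{k+2}+Y|\le M-1+o(1),\qquad w_{k+2}=-s+O(m).$$

After reflection and scaling, (3.4) holds again. Thus $k+2$ is a restart index.

In the normalized units, both decreases are at most $3Y$, while $f_k,f_{k+1}\ge1/(5m)$ by (3.2). Each relative decrease is therefore at most $15Ym=45Y/\kappa$. $\square$

The parameters in Theorem 3.1 may be random, or may be computed with full knowledge of $f$. The theorem also applies to the PRP method, since $\beta_k^{PRP}=\beta_k^{LS}$ at every iteration of the constructed run.

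**Corollary 3.1.** *Fix $0<u<1/2$ and $0<\delta<\sigma<1$ with $\delta<1/2$, and let $n\ge3$. Consider any method satisfying (1.5), and take the worst case over functions, starting points and strong Wolfe steps.*

(i) *On $\mathcal F_{m,L}$, for large $\kappa$ and $0<\varepsilon\le1/2$, the number of iterations needed to reduce $f-f^*$ by the factor $\varepsilon$ is $\Theta(\kappa\log(1/\varepsilon))$.*

(ii) *Under Assumption (H), for large $N$, the error after $N$ iterations has order $LR^2/N$; that is, the supremum of $(f_{N+1}-f^*)/(LR^2)$ is $\Theta(1/N)$.*

*The constants depend only on $u$, $\delta$ and $\sigma$.*

**Proof.** Take $C=u/\sigma$. The upper bounds follow from Lemma 2.1 and Theorem 2.1. The lower bound in (i) follows from Theorem 3.1, which is unaffected when $f$ is multiplied by a positive constant. For $n>3$, add the term $mx_i^2/2$ for each further variable and start that variable at zero.

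For (ii), apply Theorem 3.1 with $\kappa=90YN$. Strong convexity gives $f_1-f^*\ge mR^2/2$, so

$$f_{N+1}-f^*\ge\Big(1-\frac1{2N}\Big)^N\frac{mR^2}2\ge\frac{LR^2}{360YN}.\qquad\square$$

**Remark 3.1.** These results determine the order in $\kappa$ and $N$, but not the best constants. They do not settle the corresponding question for parameters outside (1.6), such as the Fletcher–Reeves parameter. Nor do they exclude a gain from a line search designed to select particular inexact steps.
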